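# An Analysis of Particle Filtering in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in partially observable Markov decision processes (POMDPs) often act on a particle approximation of the posterior. We determine how many particles such an agent needs. Consider a POMDP with $S$ states, observed rewards, horizon $T$, and optimal values of span at most $B$. A bootstrap filter with $N$ particles and one pseudo-particle per state, coupled to a planner, has regret at most $17T\sqrt{BS/N}$. No agent that simulates each transition $N$ times can improve this worst-case rate by more than a constant factor. The upper bound needs no mixing, observability or filter stability, and it extends to continuous states. The proof adapts the Hellinger-distance method that Qin, Wen, Lu and Van Roy developed for ensemble sampling.

## 1 Introduction

Optimal behavior in a POMDP depends on the posterior distribution of the hidden state. Computing this posterior is often impractical, especially when the dynamics are available only through a simulator. The usual substitute is a particle filter (Gordon et al., 1993), which propagates, weights and resamples $N$ simulated states. A planner then treats the resulting belief as exact.

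This creates a feedback loop: errors in the particles change the actions, and the actions change the data that should correct those errors. Du et al. (2021) asked whether particle filtering is provably efficient for sequential planning. The available answers either allow the number of particles to grow exponentially with the horizon or assume that the hidden dynamics mix. To our knowledge, the optimal number has not been identified even for finite state spaces.

We resolve this question for POMDPs with observed rewards. For small $\eta$, a per-timestep regret of $\eta$ requires $\Theta(BS/\eta^2)$ particles in the worst case, however long the horizon (Theorems 1 and 2). Without a bound on the span, the unmodified bootstrap filter is minimax optimal, even when rewards are hidden (Theorem 3).

Our method comes from Qin et al. (2022). They analyze ensemble sampling on the histories that it generates, without coupling it to an exact agent. At each timestep they pay a Hellinger distance between an approximate distribution and an exact one, and they bound this distance by the ensemble size. We prove a bound of the same kind for a broad class of approximate filters (Theorem 4). Two changes are needed. First, we compare forecasts of the *next observation*, since the beliefs themselves need not stay close. Second, a belief depends on the order of the data, so we replace their method of types by a telescoping relative entropy.

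Sections 2 and 3 cover earlier work and the model. Section 4 states the results, and Section 5 collects facts about divergences. Sections 6 and 7 prove the upper bound, and Section 8 concludes. The appendices prove Theorems 2 and 3.

## 2 Related work

For uncontrolled systems, time-uniform error bounds for particle filters go back to Del Moral and Guionnet (2001); see Del Moral and Gerber (2026) for recent results. These bounds do not address the reward lost by acting on the particles.

Four works on control are closest to ours.

- McAllester and Singh (1999) study planning with simplified beliefs. Their loss is uniform in time under mixing, and otherwise grows with elapsed time.
- Du et al. (2021) treat linear systems and a filter without resampling. Their particle count is proportional to the inverse likelihood of the whole observation sequence.
- Lim et al. (2023) compare a general POMDP with its particle belief MDP, also without resampling. Their bound involves a Rényi divergence between laws of state trajectories.
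- Tan and Xu (2026) use time-uniform particle bounds under adaptive actions. Their constants depend on a mixing coefficient and on the ratio of the largest to the smallest observation likelihood.

Several of our tools are borrowed. Boyen and Koller (1998) track an approximate filter in relative entropy, and Clark et al. (1999) use relative entropy to control the cumulative error of a wrongly initialized exact filter. Our pseudo-particles are a defensive mixture (Hesterberg, 1995), similar to the random particles used in robot localization (Thrun et al., 2001). Lemma 5 is the classical exchangeability argument for Laplace's estimator; see Mourtada and Gaïffas (2022). We also use the optimism of mean-preserving belief approximations (Lovejoy, 1991), a comparison of discounted and undiscounted spans (Wei et al., 2020), and a total-variance argument in the manner of Azar et al. (2013).

## 3 Preliminaries

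### 3.1 Partially observable Markov decision processes

The action set is finite, and all other spaces are standard Borel. The initial state is $X_0\sim\mu$. At timestep $t=0,\dots,T-1$, the agent selects $A_t$ and the environment draws
$$
Z_t\sim\Psi_t(\cdot\mid X_t,A_t),\qquad (Y_{t+1},X_{t+1})\sim k_t(\cdot,\cdot\mid Z_t,A_t).
$$
Here $\Psi_t$ is any Markov kernel, and $k_t$ is a density with respect to a product of $\sigma$-finite measures. The filter will simulate the first stage and evaluate the second. The agent observes $Y_{t+1}$ and earns $R_{t+1}=r_t(A_t,Y_{t+1})\in[0,1]$.

We assume there are measurable *envelopes* $\bar k_t$ and a finite $C$ such that
$$
k_t(y,x'\mid z,a)\le\bar k_t(y,x'\mid a)\ \text{ for all }z,\qquad \iint\bar k_t(y,x'\mid a)\,dy\,dx'=C. \tag{1}
$$
The constant $C$ is an effective number of states. In the following examples, the observation density $g(y\mid x',a)$ is arbitrary.

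- **Finite states.** Let $\Psi_t$ be the transition kernel and $k_t=g(y\mid x',a)\mathbf 1\{x'=z\}$. Then $\bar k_t=g$ gives $C=S$.
- **Nonlinear dynamics.** Let $X_{t+1}=F_t(X_t,A_t)+N(0,\sigma^2I)$, where $F_t$ is any measurable map into a cube of side $L$ in $\mathbb R^d$. Taking $Z_t=F_t(X_t,A_t)$ gives $C=(1+L/(\sigma\sqrt{2\pi}))^d$.

Write $\nu(f)=\int f\,d\nu$. For a belief $b$, let $bK_t^a$ be the law of $(Y_{t+1},X_{t+1})$ when $X_t\sim b$ and $A_t=a$. For a law $m$ of $(y,x')$, let $p_m$ be its $y$-marginal and $m^y$ the conditional law of $x'$. For $\gamma\in[0,1]$, set $V_T^\gamma=0$ and
$$
U_t^\gamma(m,a)=\int\big[r_t(a,y)+\gamma V_{t+1}^\gamma(m^y)\big]\,p_m(dy),\qquad V_t^\gamma(b)=\max_aU_t^\gamma(bK_t^a,a).
$$
We use the standard dynamic programming description of these functions (see Smallwood and Sondik, 1973).

**Fact 1.** $V_t^\gamma(b)$ is the optimal expected discounted reward from belief $b$ at timestep $t$. Moreover, $U_t^\gamma(m,a)=\sup_\alpha m(\alpha)$, where $\alpha(y,x')$ ranges over the expected discounted returns of continuation policies, including $r_t(a,y)$. These satisfy $0\le\alpha\le1/(1-\gamma)$.

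We measure performance against the optimal policy with exact inference:
$$
\mathrm{Regret}(T)=V_0^1(\mu)-\sum_{t=0}^{T-1}\mathbb E[R_{t+1}].
$$

The POMDP has *span at most* $B\ge1$ if $V_t^1(b)-V_t^1(b')\le B$ for all $t,b,b'$. The value $B=T$ is always valid, but $B$ can be much smaller without any mixing. For example, suppose the model is time-homogeneous, and from any belief the agent can reach any chosen state, and know it has arrived, in $D\ge1$ expected steps. Since $V_t^1$ is dominated by its values at point masses, $B=D$ is valid for every horizon.

A *planner* with discount $\gamma$ and errors $\varepsilon_t\ge 0$ maps $(t,b)$ to an action $a$ with $U_t^\gamma(bK_t^a,a)\ge V_t^\gamma(b)-\varepsilon_t$. It is *exact* if all $\varepsilon_t=0$.

### 3.2 The padded particle filter

**Algorithm 1.** Set $b_0=\mu$. For $t=0,\dots,T-1$:

1. **Execute** the planner's action $A_t$ for $(t,b_t)$.
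2. **Sample** $\xi_t^1,\dots,\xi_t^N$ independently from $\int\Psi_t(\cdot\mid x,A_t)\,b_t(dx)$.
3. **Forecast**
$$
\tilde m_t=\frac{\bar k_t(\cdot\mid A_t)+\sum_{i=1}^Nk_t(\cdot\mid\xi_t^i,A_t)}{N+C}.
$$
4. **Observe** $Y_{t+1}$ and set $b_{t+1}=\tilde m_t^{Y_{t+1}}$.

For finite states, the update is
$$
b_{t+1}(x)\propto\big(1+\#\{i:\xi_t^i=x\}\big)\,g(Y_{t+1}\mid x,A_t).
$$
This is the bootstrap filter with one pseudo-particle at each state.

## 4 Regret bounds for particle filtering

**Theorem 1.** *Suppose (1) holds and the span is at most $B$. Under Algorithm 1 with $1-\gamma=\min\{1,\sqrt{C/(BN)}\}$,*
$$
\mathrm{Regret}(T)\le\underbrace{\sum_{t=0}^{T-1}\varepsilon_t}_{(a)}+\underbrace{17\,T\sqrt{\frac{BC}{N}}}_{(b)}.
$$

Term (a) is the cost of inexact planning, and term (b) is the cost of using particles.

To see that (b) is sharp, consider finite-state POMDPs. An *$N$-sample agent* knows the whole model except for the transition kernels. For each $t$, it may draw up to $N$ samples from $\Psi_t$, at adaptively chosen inputs, at any time before selecting $A_{t+1}$. Its memory and computation are unrestricted, and it may call a planner supplied with the POMDP. Algorithm 1 is such an agent, as are its variants with other resampling rules.

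**Theorem 2.** *Let $S\ge4$, $T\ge4$, $1\le B\le T$ and $N\ge1$. There is a family of two-action POMDPs with at most $S$ states and span at most $B$, sharing one planner that is exact for every $\gamma$, such that every $N$-sample agent has*
$$
\mathrm{Regret}(T)\ge10^{-4}\,T\min\Big\{1,\sqrt{BS/N}\Big\}
$$
*on some member of the family.*

The minimax regret is therefore $\Theta\big(T\min\{1,\sqrt{BS/N}\}\big)$, with no logarithmic gap in any parameter.

When $B$ is of order $T$, neither padding nor observed rewards are needed. Let rewards have conditional means $\bar r_t(X_t,A_t)\in[0,1]$, and use $b(\bar r_t(\cdot,a))$ as the reward term in $V_t^1$. The *unpadded filter* replaces $\tilde m_t$ by $\hat m_t=\frac1N\sum_ik_t(\cdot\mid\xi_t^i,A_t)$. It resets its belief to $\mu$ if $\hat m_t$ gives the observation zero density. Its *particle belief MDP* runs the same recursion, but draws $Y_{t+1}$ from $\hat m_t$ and pays $b_t(\bar r_t(\cdot,A_t))$.

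**Theorem 3.** *Suppose (1) holds, and let $\hat J$ be the optimal value of the particle belief MDP. Then*
$$
0\le\hat J-V_0^1(\mu)\le\tfrac12\,T\sqrt{TC/N}.
$$
*The same upper bound holds for the regret of the unpadded filter, when actions come from an optimal policy of this MDP or from an exact planner with $\gamma=1$.*

**Comparison with earlier particle bounds.** The concentration inequality of Lim et al. (2023) requires more particles than the square of a maximal trajectory importance weight. If the state is a fresh fair coin that is observed exactly, this weight is exponential in the horizon, whereas $C=2$. The inverse likelihood in Du et al. (2021) can likewise be exponential. Theorem 3 shows that, under (1), resampling reduces the horizon dependence to the optimal polynomial. Theorem 1 makes the per-timestep loss independent of the horizon. Unlike the time-uniform bounds of McAllester and Singh (1999) and Tan and Xu (2026), it requires no mixing.

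**Comparison with finite-memory controllers.** Consider a time-homogeneous $S$-state POMDP whose span is at most $B$ at every horizon. The optimal infinite-horizon $\gamma$-discounted policy is a planner with $\varepsilon_t\le\gamma^{T-t}/(1-\gamma)$, so term (a) stays bounded. While awaiting an observation, Algorithm 1 stores only its particle counts and last action. For $\eta\le1/2$, take $N=\lceil289BS/\eta^2\rceil$. This gives a stationary randomized controller whose average reward is within $\eta$ of optimal, using $O(S\log(B/\eta))$ bits besides that action. Yu and Bertsekas (2008) prove that near-optimal finite-state controllers exist for average cost, and Kara and Yüksel (2022) obtain rates for finite-window controllers under filter stability.

## 5 Information measures

For probability measures $P$ and $Q$, let
$$
\mathbf d_{\rm KL}(P\|Q)=\int\log\frac{dP}{dQ}\,dP,\qquad \mathbf d_{\rm H}^2(P\|Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,
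$$
with $\mathbf d_{\rm KL}=\infty$ unless $P\ll Q$. We use the chain rule and the data-processing inequality for $\mathbf d_{\rm KL}$, together with the following comparisons.

**Fact 2** (Tsybakov, 2009, Section 2.4). We have $\mathbf d_{\rm H}^2(P\|Q)\le\mathbf d_{\rm KL}(P\|Q)\le\int(dP/dQ-1)^2\,dQ$. If $0\le f\le1$, then $|P(f)-Q(f)|\le\sqrt{\mathbf d_{\rm KL}(P\|Q)/2}$.

## 6 A general regret bound

A *forecasting agent* follows Algorithm 1 with steps 2 and 3 replaced by any randomized rule for producing a law $\tilde m_t$. Let $\mathcal G_t$ contain everything the agent has seen or sampled up to and including $A_t$. Let $\mathcal F_t$ also contain the randomness used for $\tilde m_t$. Define
$$
m_t=b_tK_t^{A_t},\qquad\tilde p_t=p_{\tilde m_t},\qquad p_t=\mathbb P(Y_{t+1}\in\cdot\mid\mathcal F_t).
$$
Thus $\tilde p_t$ is the agent's forecast of the next observation, and $p_t$ is the correct forecast on the same history. We say the agent has *bias at most $\delta\in[0,1]$* if $\mathbb E[\tilde m_t\mid\mathcal G_t]\ge(1-\delta)m_t$ as measures, for every $t$.

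**Theorem 4.** *Suppose the span is at most $B$ and $\gamma<1$. Any forecasting agent with bias at most $\delta$ satisfies*
$$
\mathrm{Regret}(T)\le\sum_{t=0}^{T-1}\varepsilon_t+2(1-\gamma)BT+\frac{\delta T}{1-\gamma}+12\sqrt{BT\mathcal H}+22B\mathcal H,
$$
*where $\mathcal H=\sum_{t=0}^{T-1}\mathbb E[\mathbf d_{\rm H}^2(p_t\|\tilde p_t)]$.*

The theorem does not require $b_t$ to be close to the posterior.

### 6.1 Proof of Theorem 4

Write $V_t=V_t^\gamma$ and $U_t=U_t^\gamma$. We first transfer the span bound to these functions.

**Lemma 1.** *For all $t,b,b'$, we have $V_t(b)-V_t(b')\le2B$.*

*Proof.* Run any policy from belief $b$ at timestep $t$, and let $\pi_u$ be the exact posteriors. The undiscounted Bellman equation gives $\mathbb E[R_{u+1}]\le\mathbb E[V_u^1(\pi_u)-V_{u+1}^1(\pi_{u+1})]$. Hence
$$
\sum_{u=t}^{T-1}\gamma^{u-t}\mathbb E[R_{u+1}]\le V_t^1(b)-(1-\gamma)\sum_{u=t+1}^{T-1}\gamma^{u-t-1}\mathbb E[V_u^1(\pi_u)],
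$$
with equality for an optimal undiscounted policy. The weights in the subtracted term sum to at most one. That term therefore lies in an interval of length $B$ that depends on neither $b$ nor the policy. So $V_t^1(b)-V_t(b)$ lies in this interval for every $b$, and the claim follows. ∎

Let $v_t(y)=r_t(A_t,y)+\gamma V_{t+1}(\tilde m_t^y)$. Define the *planning gap* and the *forecast error* by
$$
G_t=V_t(b_t)-\tilde p_t(v_t),\qquad D_t=\tilde p_t(v_t)-p_t(v_t).
$$
Then
$$
\mathbb E[R_{t+1}+\gamma V_{t+1}(b_{t+1})\mid\mathcal F_t]=p_t(v_t)=V_t(b_t)-G_t-D_t. \tag{2}
$$

**Lemma 2.** $\mathrm{Regret}(T)\le2(1-\gamma)BT+\sum_t\mathbb E[G_t+D_t]$.

*Proof.* Summing the expectations of (2) gives
$$
\sum_t\mathbb E[R_{t+1}]=V_0(\mu)+(1-\gamma)\sum_{t=1}^{T-1}\mathbb E[V_t(b_t)]-\sum_t\mathbb E[G_t+D_t].
$$
Let $\pi_t^*$ be the posteriors under an optimal undiscounted policy. Summing the discounted Bellman inequality along that policy gives
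$$
V_0^1(\mu)\le V_0(\mu)+(1-\gamma)\sum_{t=1}^{T-1}\mathbb E[V_t(\pi_t^*)].
$$
Subtract the two displays and apply Lemma 1. ∎

By convexity, unbiased sampling noise cannot increase the expected planning gap.

**Lemma 3.** $\mathbb E[G_t\mid\mathcal G_t]\le\kappa_t$, *where* $\kappa_t=\varepsilon_t+\delta/(1-\gamma)$.

*Proof.* Note that $\tilde p_t(v_t)=U_t(\tilde m_t,A_t)$. Condition on $\mathcal G_t$. Each $\alpha$ in Fact 1 is nonnegative, so
$$
\mathbb E[U_t(\tilde m_t,A_t)\mid\mathcal G_t]\ge\mathbb E[\tilde m_t(\alpha)\mid\mathcal G_t]\ge(1-\delta)m_t(\alpha)\ge m_t(\alpha)-\frac{\delta}{1-\gamma}.
$$
Take the supremum over $\alpha$ and use $U_t(m_t,A_t)\ge V_t(b_t)-\varepsilon_t$. ∎

Bounding $D_t$ by the range of $v_t$ would lose a factor of $\sqrt B$. We avoid this with the square-root factorization of Qin et al. (2022).

**Lemma 4.** *If $\sum_t\kappa_t\le T$, then $\mathcal D=\sum_t\mathbb E|D_t|$ satisfies $\mathcal D\le12\sqrt{BT\mathcal H}+22B\mathcal H$.*

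*Proof.* Let $e_t=v_t-p_t(v_t)$, $s_t=p_t(e_t^2)$ and $h_t=\mathbf d_{\rm H}(p_t\|\tilde p_t)$. Lemma 1 gives $|e_t|\le1+2B\le3B$. Taking densities with respect to a common measure,
$$
D_t=\int(\tilde p_t-p_t)e_t=2\int\big(\sqrt{\tilde p_t}-\sqrt{p_t}\big)\sqrt{p_t}\,e_t+\int\big(\sqrt{\tilde p_t}-\sqrt{p_t}\big)^2e_t.
$$
By Cauchy–Schwarz, $|D_t|\le2h_t\sqrt{s_t}+3Bh_t^2$. A second application gives
$$
\mathcal D\le2\sqrt{\mathcal H\textstyle\sum_t\mathbb E[s_t]}+3B\mathcal H. \tag{3}
$$

It remains to bound the variances. Let $c_t=\inf_bV_t(b)$ and $\bar V_t=V_t(b_t)-c_t\in[0,2B]$. Rewards are nonnegative, so $c_t\ge\gamma c_{t+1}$. Put $w_t=v_t-\gamma c_{t+1}$, so that $s_t=p_t(w_t^2)-p_t(w_t)^2$. Since $w_t(Y_{t+1})=R_{t+1}+\gamma\bar V_{t+1}$,
$$
\mathbb E[p_t(w_t^2)]\le\mathbb E[(1+\bar V_{t+1})^2]\le\mathbb E[\bar V_{t+1}^2]+5B.
$$
By (2), $p_t(w_t)\ge\bar V_t-G_t-D_t$. The inequality $x^2\ge2\bar V_tx-\bar V_t^2$ then yields
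$$
p_t(w_t)^2\ge\bar V_t^2-2\bar V_t(G_t+D_t).
$$
Because $\bar V_t$ is nonnegative and $\mathcal G_t$-measurable, Lemma 3 gives
$$
\mathbb E[s_t]\le\mathbb E[\bar V_{t+1}^2-\bar V_t^2]+5B+4B\kappa_t+4B\,\mathbb E|D_t|.
$$
Summing and using $\bar V_T=0$, we get $\sum_t\mathbb E[s_t]\le9BT+4B\mathcal D$. Substituting into (3),
$$
\mathcal D\le6\sqrt{BT\mathcal H}+4\sqrt{B\mathcal H\mathcal D}+3B\mathcal H\le6\sqrt{BT\mathcal H}+\tfrac12\mathcal D+11B\mathcal H.
$$
Since $\mathcal D$ is finite, rearranging proves the lemma. ∎

If $\sum_t\kappa_t>T$, Theorem 4 follows from $\mathrm{Regret}(T)\le T$. Otherwise it follows from Lemmas 2–4. ∎

## 7 Completion of the proof of Theorem 1

We now bound $\mathcal H$ for Algorithm 1. Laws of $u=(y,x')$ are identified with their densities.

**Lemma 5.** *For every $u$ with $\bar k_t(u\mid A_t)>0$,*
$$
\mathbb E\Big[\frac{m_t(u)}{\tilde m_t(u)}\,\Big|\,\mathcal G_t\Big]\le\frac{N+C}{N+1}.
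$$

*Proof.* Condition on $\mathcal G_t$ and draw one more independent particle $\xi_t^0$. The variables $q_i=k_t(u\mid\xi_t^i,A_t)$, $0\le i\le N$, are i.i.d. with mean $m_t(u)$ and are at most $\bar q=\bar k_t(u\mid A_t)$. With the convention $0/0=0$,
$$
\mathbb E\frac{m_t(u)}{\bar q+\sum_{i\ge1}q_i}=\mathbb E\frac{q_0}{\bar q+\sum_{i\ge1}q_i}\le\mathbb E\frac{q_0}{\sum_{i\ge0}q_i}\le\frac1{N+1}.
$$
The last step uses exchangeability. Multiply by $N+C$. ∎

**Lemma 6.** *Under Algorithm 1 with any planner, $\sum_t\mathbb E[\mathbf d_{\rm KL}(p_t\|\tilde p_t)]\le TC/N$.*

*Proof.* Let $\pi_t=\mathbb P(X_t\in\cdot\mid\mathcal G_t)$ and $\Phi_t=\mathbb E[\mathbf d_{\rm KL}(\pi_t\|b_t)]$, where $\mathcal G_T$ is the agent's final record. Then $\Phi_0=0$.

Given $\mathcal G_t$, the new particles are independent of the environment. The law of $(Y_{t+1},X_{t+1})$ given $\mathcal F_t$ is therefore $m_t^*=\pi_tK_t^{A_t}$, which is $\mathcal G_t$-measurable. By (1), $m_t^*\le(N+C)\tilde m_t$, so step 4 of the algorithm is almost surely well defined.

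Suppose $\Phi_t<\infty$. Then
$$
\begin{aligned}
\mathbb E[\mathbf d_{\rm KL}(p_t\|\tilde p_t)]+\Phi_{t+1}
&=\mathbb E[\mathbf d_{\rm KL}(m_t^*\|\tilde m_t)]\\
&=\mathbb E[\mathbf d_{\rm KL}(m_t^*\|m_t)]+\mathbb E\int m_t^*(u)\,\mathbb E\Big[\log\frac{m_t(u)}{\tilde m_t(u)}\,\Big|\,\mathcal G_t\Big]du\\
&\le\Phi_t+\log\frac{N+C}{N+1}.
\end{aligned}
$$
The first line is the chain rule. The last uses data processing for the first term, and Jensen's inequality with Lemma 5 for the second. By induction, every $\Phi_t$ is finite. Sum over $t$, and use $\Phi_T\ge0$ and $\log\frac{N+C}{N+1}\le C/N$. ∎

Let $x=\sqrt{BC/N}$. If $x\ge1/17$, Theorem 1 is trivial. Otherwise $1-\gamma=x/B$. Since $\mathbb E[\tilde m_t\mid\mathcal G_t]\ge\frac{N}{N+C}m_t$, the bias is at most $C/N=x^2/B$. Fact 2 and Lemma 6 give $\mathcal H\le Tx^2/B$. Theorem 4 now yields
$$
\mathrm{Regret}(T)\le\sum_t\varepsilon_t+T(2x+x+12x+22x^2)\le\sum_t\varepsilon_t+17Tx.\qquad∎
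$$

## 8 Concluding remarks

The particle cost of control is set by the number of states and the span of the optimal value. Mixing is unnecessary, because the agent only has to forecast what it will observe, and relative entropy limits its cumulative forecast error.

Our results count particles and leave aside the computational cost of planning. For continuous states, they also leave aside the cost of sampling from $b_t$. The envelope condition excludes some unbounded systems, and $C$ can be exponential in the dimension, although Theorem 2 shows that its role cannot be reduced in general. The lower bound uses time-varying kernels, which prevents an agent with unlimited memory from learning the model. We do not know whether the rate in Theorem 1 holds for hidden rewards when $B\ll T$.

# Appendices

## A Proof of Theorem 2

The construction gives the agent many weak signals about a hidden bit. Together they are informative, but $N$ simulations are too few to learn how to read any one of them.

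Set
$$
n=\lfloor\min\{B,T/4\}\rfloor,\qquad J=\lfloor S/4\rfloor,\qquad\lambda=\min\Big\{\frac1{2\sqrt n},\frac19\sqrt{\frac JN}\Big\}.
$$
Then $n\ge B/8$ and $J\ge S/8$. States are triples $(j,\theta,c)\in[J]\times\{\pm1\}^2$, the initial law is uniform, and the actions are $\pm1$. Time is divided into episodes of $2n+2$ steps.

1. **Signals** ($n$ steps). At step $i$, the coordinate $c$ is redrawn with mean $\lambda\theta\sigma_{i,j}$, and its new value $c_i$ is observed.
2. **Disclosure** (one step). The state is unchanged, and $j$ is observed.
3. **Payoff** ($n$ steps). The first action $\hat\theta$ of this phase sets $c=\hat\theta\theta$. At each step, $c$ is observed and the reward is $\mathbf 1\{c=1\}$.
4. **Reset** (one step). The state is redrawn uniformly, and nothing is observed.

All other actions have no effect. All other rewards are zero, including those after the last complete episode. The family is indexed by the signs $\sigma_{i,j}\in\{\pm1\}$, chosen separately for each episode.

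The reward remaining in an episode lies in $[0,n]$, and the reset erases the past, so the span is at most $n\le B$. Playing the more probable value of $\theta$ under $b$ is an exact planner for every member and every $\gamma$. The planner therefore carries no information about the signs.

**Lemma 7.** *A policy that knows the signs can achieve $\mathbb E[\theta\hat\theta]\ge\lambda\sqrt n/\pi$ in each episode.*

*Proof.* Let $s=1/\sqrt n$, and draw $\hat\theta$ with conditional mean $\sin(s\sum_i\sigma_{i,j}c_i)$. The variables $\theta\sigma_{i,j}c_i$ are i.i.d. signs with mean $\lambda$. Hence
$$
\mathbb E[\theta\hat\theta]=\operatorname{Im}\,(\cos s+\mathrm i\lambda\sin s)^n.
$$
This complex number has modulus at least $\cos^ns\ge(1-\frac1{2n})^n\ge\frac12$. Its argument is $n\arctan(\lambda\tan s)$. Concavity of $\arctan$ and the bound $\tan s\le2s$ place the argument in $[\lambda\sqrt n,2\lambda\sqrt n]\subseteq[0,1]$. Finally, $\sin z\ge2z/\pi$ on this interval. ∎

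**Lemma 8.** *If all signs are independent and uniform, every $N$-sample agent has $\mathbb E[\theta\hat\theta]\le\lambda\sqrt n/(2\pi)$ in each episode.*

*Proof.* Fix an episode, and condition on the signs of all other episodes. Let $\mathcal T$ be the agent's full record up to and including $\hat\theta$. Let $\mathbb P_0$ be the law under which this episode's real signals $c_i$ are fair coins, while the simulator is unchanged. On $(\sigma,\theta,\mathcal T)$,
$$
\frac{d\mathbb P}{d\mathbb P_0}=\prod_{i=1}^n(1+\lambda\theta\sigma_{i,j}c_i).
$$
Under $\mathbb P_0$, the bit $\theta$ is independent of $(\sigma,\mathcal T)$. Each simulator response involves only one sign, so the signs remain independent given $\mathcal T$. Let $u_{i,l}=\mathbb E_0[\sigma_{i,l}\mid\mathcal T]$. The likelihood ratio on $(\theta,\mathcal T)$ is then $\prod_i(1+\lambda\theta u_{i,j}c_i)$.

All queries to the signal kernels precede the disclosure of $j$, so $j$ is independent of $(u_{i,l})$ under $\mathbb P_0$. Averaging over $\theta$ and $j$, the laws of $(\theta,\mathcal T)$ satisfy
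$$
\mathbf d_{\rm KL}(\mathbb P_0\|\mathbb P)=-\frac12\sum_i\mathbb E_0\log(1-\lambda^2u_{i,j}^2)\le\frac{\lambda^2}J\sum_{i,l}\mathbb E_0[u_{i,l}^2].
$$

A query to kernel $i$ at a state with first coordinate $l$ is equivalent to observing a sign $\zeta$ with mean $\lambda\sigma_{i,l}$. It moves the current posterior mean $u$ of $\sigma_{i,l}$ to $(u+\lambda\zeta)/(1+\lambda\zeta u)$. This martingale increment has conditional variance
$$
\frac{\lambda^2(1-u^2)^2}{1-\lambda^2u^2}\le\lambda^2.
$$
Under $\mathbb P_0$ nothing else moves these means, and there are at most $nN$ such queries. Thus $\sum_{i,l}\mathbb E_0[u_{i,l}^2]\le nN\lambda^2$. Since $\mathbb E_0[\theta\hat\theta]=0$, Fact 2 gives
$$
\mathbb E[\theta\hat\theta]\le\sqrt{2n\lambda^4N/J}\le\frac{\sqrt2}9\lambda\sqrt n\le\frac{\lambda\sqrt n}{2\pi}.\qquad∎
$$

An episode pays $n(1+\mathbb E[\theta\hat\theta])/2$ in expectation, and there are at least $T/(8n)$ complete episodes. By Lemmas 7 and 8, the regret averaged over the signs is at least
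$$
\frac T{8n}\cdot\frac{n\lambda\sqrt n}{4\pi}\ge\frac T{32\pi}\cdot\frac1{72}\min\Big\{1,\sqrt{BS/N}\Big\}.
$$
Some choice of signs has at least the average regret, and $2304\pi<10^4$. ∎

## B Proof of Theorem 3

Fix a policy $\rho$ that acts on the unpadded filter. Let $\mathbb P$ and $J(\rho)$ be its law and value in the POMDP. Let $\mathbb Q$ and $\hat J(\rho)$ be its law and value in the particle belief MDP. The law $\mathbb Q$ is a controlled version of the extended target of Andrieu et al. (2010).

Let $\pi_t$ be the exact posterior, viewed as a function of past actions and observations. As before, put $m_t=b_tK_t^{A_t}$ and $m_t^*=\pi_tK_t^{A_t}$. Let $p_t$ and $\hat p_t$ be the $y$-marginals of $m_t^*$ and $\hat m_t$. Given $\mathcal G_t$, the density $\hat m_t$ is an average of $N$ i.i.d. densities with mean $m_t$. Fact 2 and (1) give
$$
\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(\hat m_t\|m_t)\mid\mathcal G_t]\le\frac1N\int\frac{\mathbb E_{\mathbb Q}[k_t(u\mid\xi_t^1,A_t)^2\mid\mathcal G_t]}{m_t(u)}\,du\le\frac CN.
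$$

Let $\hat\Phi_t=\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(b_t\|\pi_t)]$, so that $\hat\Phi_0=0$. The chain rule, the identity $\mathbb E_{\mathbb Q}[\hat m_t\mid\mathcal G_t]=m_t$, and data processing give, in turn,
$$
\begin{aligned}
\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(\hat p_t\|p_t)]+\hat\Phi_{t+1}
&=\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(\hat m_t\|m_t^*)]\\
&=\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(\hat m_t\|m_t)+\mathbf d_{\rm KL}(m_t\|m_t^*)]\\
&\le C/N+\hat\Phi_t.
\end{aligned}
$$
By induction these quantities are finite, and each $\pi_t$ is well defined $\mathbb Q$-almost surely.

Under $\mathbb Q$, attach a state $X_t\sim b_t$ to the record $\mathcal G_t$. Actions and particles follow the same conditional rules under both laws. By the chain rule, the divergence of the $\mathbb Q$-law of $(\mathcal G_t,X_t)$ from its $\mathbb P$-law is
$$
\sum_{s<t}\mathbb E_{\mathbb Q}[\mathbf d_{\rm KL}(\hat p_s\|p_s)]+\hat\Phi_t\le tC/N.
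$$
Applying Fact 2 to $\bar r_t(X_t,A_t)$ and summing,
$$
|J(\rho)-\hat J(\rho)|\le\sum_{t=0}^{T-1}\sqrt{\frac{tC}{2N}}\le\Delta,\qquad\text{where }\Delta=\tfrac12T\sqrt{TC/N}. \tag{4}
$$

Let $\rho_1$ be an exact planner with $\gamma=1$. As in Fact 1, the map $m\mapsto\int V_{t+1}^1(m^y)\,p_m(dy)$ is a supremum of linear functionals. Since $\hat m_t$ is unbiased for $m_t$, under $\rho_1$ we have
$$
b_t(\bar r_t(\cdot,A_t))+\mathbb E_{\mathbb Q}[V_{t+1}^1(b_{t+1})\mid\mathcal G_t]\ge V_t^1(b_t).
$$
Summing gives $\hat J(\rho_1)\ge V_0^1(\mu)$. If $\rho_2$ is optimal for the particle belief MDP, then
$$
V_0^1(\mu)\le\hat J(\rho_1)\le\hat J(\rho_2)=\hat J\le J(\rho_2)+\Delta\le V_0^1(\mu)+\Delta.
$$
This proves the bound on $\hat J$. Together with (4), it also gives $J(\rho_i)\ge V_0^1(\mu)-\Delta$ for $i=1,2$. ∎
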